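# Block Coordinate Proximal Gradient Method under One-Sided Smoothness: The Cost of Predictable Block Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yuan, Zeng, Zhang and Zhou study a cyclic Bregman block proximal gradient method under a per-block condition, with constant $L$, that bounds curvature only from above. We ask which block selection rules turn their stationarity result into a complexity bound. Fix a constant step size $\lambda\le 1/L$ and a rule that does not inspect the current gradient. Let $p_k$ be the smallest conditional probability of a block at update $k$. From an objective gap $\Delta$, the stationarity gap falls below $\varepsilon$, with high probability, by the time $\sum p_k$ is about $\Delta/\varepsilon$. For every such rule and every finite horizon, we construct a nonconvex problem on which the sum must reach about $\lambda L\Delta/\varepsilon$. Its dimension is independent of the horizon, and the kernel may be Euclidean, Shannon or Burg. Hence deterministic rules of this kind have no complexity bound over this class, and neither do random rules that never repeat a block immediately. We also give a planar example with a global error bound on which the Euclidean cyclic method converges arbitrarily slowly, with probability close to one under a prescribed initial density.

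## 1 Introduction

Consider the model

$$\min_x\ F(x)=f(x_1,\dots,x_m)+\sum_{i=1}^m g_i(x_i),\qquad x_i\in\mathbb R^{n_i},\quad m\ge2, \tag{1.1}$$

where $f$ is continuously differentiable and no term needs to be convex. The block coordinate proximal gradient (BCPG) method updates one block at a time. Its usual analysis requires a Lipschitz constant for $\nabla f$.

Wang, Yuan, Zeng, Zhang and Zhou [19] replace this requirement by the *per-block Lipschitz-like (pbL) condition*: $Lh_i-f$ is convex in $x_i$, for a Legendre kernel $h_i$. For the cyclic order, their Theorem 4.3 gives an $O(1/k)$ bound on the smallest Bregman step and asserts that accumulation points are stationary. It gives no rate for stationarity. They remark that the analysis carries over to other selection schemes, and they propose error bounds as a route to linear convergence.

Our purpose is to find how far these results can be quantified. The answer depends on how predictable the block order is. Let $p_k$ be the conditional probability, given the past, of the *least likely* block at update $k$, and put $P_N=\sum_{k<N}p_k$. Let $\Delta$ bound the initial objective gap, and let $\varepsilon$ be the target for the stationarity gap defined in Section 3. We use a constant step size $\lambda\le1/L$. Rules may depend on the iterates and objective values so far, but not on the current gradient. Our contributions are as follows.

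(i) In the worst case over nonconvex pbL problems, the method needs $P_N$ to reach a level between about $\lambda L\Delta/\varepsilon$ and about $\Delta/\varepsilon$ (Theorems 4.2 and 4.3). The two levels agree at $\lambda=1/L$, and differ by one percent at the step size $0.99/L$ used in [19]. The lower bound is the main result. It holds for every Legendre kernel of the form $\sum_j\omega(x_j)$ with $\omega''>0$ at some point, even when $g=0$ and $Lh-f$ is jointly convex. The hard problem depends on the rule and the horizon, but its dimension depends on neither.

(ii) Cyclic, deterministic essentially cyclic and shuffle-once orders have no complexity bound in terms of $m,L,\lambda,\Delta,\varepsilon$. Neither does uniform sampling among the blocks other than the last one. At $\lambda=1/L$, as $\Delta/\varepsilon\to\infty$, random reshuffling is $m$ times slower than independent uniform sampling. In the same regime, uniform sampling is optimal both in the number of updates and in the entropy it consumes (Section 4.4).

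(iii) An error bound does not restore a rate for the cyclic method. With the Euclidean kernel and two scalar blocks, the objective values can decrease arbitrarily slowly on an open set of starting points of probability close to one (Theorem 5.1). Uniform sampling converges linearly on the same function.

Section 2 discusses earlier work, and Section 3 fixes notation. Sections 4 and 5 contain the results and their proofs.

## 2 Related Work

The pbL condition is a block version of the condition in [1, 4]. Cyclic Bregman methods are also studied in [7, 9]. The whole-sequence analysis in [9] adds Lipschitz continuity of $\nabla f$ on bounded sets. When $\nabla f$ has a global Lipschitz constant, stationarity rates are known for cyclic orders [2, 5] and for Markov chain orders [17]. Under local Lipschitz continuity, a Kurdyka–Łojasiewicz (KL) exponent of $1/2$ gives linear convergence of bounded cyclic sequences [3]. Our results show that these conclusions fail under the pbL condition alone.

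For independent sampling, a block descent inequality is enough [13, 8]. Sampling with conditional probabilities bounded below is treated in [12]. Our upper bound is a routine extension of these arguments. The new point is that this simple estimate is sharp for every rule, up to the factor $\lambda L$.

The closest lower bounds we know concern smooth convex problems, where the separation between orders is finite. Sun and Ye [16] prove a gap of order $m^2$ between cyclic and randomized descent, and [10] studies worst cases by performance estimation. Powell [14] shows that exact cyclic minimization can fail. Coordinate descent is also known to stall at nonsmooth points; see [18]. Our examples use a smoothed concave ridge, and the objective stays continuously differentiable.

Two devices in our proof have precedents. Smoothed maxima appear in the Bregman lower bounds of [6]. Recording the history in auxiliary coordinates is used for generalization lower bounds in [15].

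## 3 Notation and Preliminaries

Each $h_i$ is a Legendre function, with Bregman distance
$$D_{h_i}(u,v)=h_i(u)-h_i(v)-\langle\nabla h_i(v),u-v\rangle .$$
Write $h(x)=\sum_i h_i(x_i)$, $g(x)=\sum_i g_i(x_i)$ and $X=\operatorname{int}\operatorname{dom}h$. We use the standard fact that $\nabla h$ is a homeomorphism from $X$ onto $\operatorname{int}\operatorname{dom}h^*$, with inverse $\nabla h^*$.

**Definition 3.1.** *pbL condition* [19]. A function $f\in C^1(X)$ satisfies the pbL condition with constant $L$ if $Lh_i-f$ is convex in $x_i$ for every $i$ and every value of the other blocks.

Unequal constants $L_i$ are covered by $L=\max_iL_i$. For $h_i=\frac12\|\cdot\|^2$ and $f\in C^2$, the condition says that $\nabla_{ii}^2f\preceq LI$. It places no lower bound on curvature, so for nonconvex $f$ it is weaker than per-block Lipschitz continuity.

Fix $\lambda\in(0,1/L]$. For $x\in X$ with $F(x)<\infty$, the subproblem in block $i$ is to minimize
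$$Q_i(u;x)=g_i(u)-g_i(x_i)+\langle\nabla_if(x),u-x_i\rangle+\frac1\lambda D_{h_i}(u,x_i).$$

**Definition 3.2.** *Admissible problem.* Problem (1.1), with kernels $h_i$ and starting point $x^0\in X$, is admissible if:

1. $f$ satisfies the pbL condition with constant $L$, and each $g_i$ is proper and lower semicontinuous;
2. every subproblem has a minimizer in $\operatorname{int}\operatorname{dom}h_i$;
3. $F(x^0)-\inf_XF\le\Delta$.

We fix one such minimizer for each subproblem and call it $\mathcal T_i(x)$.

**Definition 3.3.** *Stationarity gap.* Put $G_i(x)=-\min_uQ_i(u;x)\ge0$ and $G(x)=\sum_iG_i(x)$.

This is the Bregman form of the quantity in the proximal Polyak–Łojasiewicz inequality of [11]. If $G(x)=0$, Fermat's rule puts $-\nabla f(x)$ in the Fréchet subdifferential of $g$ at $x$, which is the strong stationarity of [19]. For the Euclidean kernel and $g=0$,
$$G(x)=\frac\lambda2\|\nabla f(x)\|^2 .$$

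**Lemma 3.4.** *If $x^+$ is obtained from $x$ by replacing $x_i$ with $\mathcal T_i(x)$, then $F(x^+)\le F(x)-G_i(x)$.*

*Proof.* Convexity of $Lh_i-f$ in block $i$ gives
$$f(x^+)\le f(x)+\langle\nabla_if(x),x_i^+-x_i\rangle+LD_{h_i}(x_i^+,x_i).$$
Add the terms $g_j$ and use $L\le1/\lambda$. ∎

## 4 BCPG with a General Selection Rule

### 4.1 Algorithm

The index $k$ counts single block updates.

**Definition 4.1.** *Selection rule.* A selection rule specifies the conditional law $q^k$ of $i_k\in\{1,\dots,m\}$ as a function of the indices $i_0,\dots,i_{k-1}$ and the pairs $(x^j,F(x^j))$, $j\le k$. The rule is *oblivious* if $q^k$ depends on the indices only.

Every random index sequence drawn independently of the problem defines an oblivious rule. Greedy rules such as Gauss–Southwell are excluded, because they examine all current partial gradients.

> **Algorithm 1.** Start from $x^0$. For $k=0,1,\dots$:
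>
> 1. Draw $i_k$ from $q^k$.
> 2. Set $x^{k+1}_{i_k}=\mathcal T_{i_k}(x^k)$, and leave the other blocks unchanged.

Let $p_k=\min_iq_i^k$, and let $\pi_k$ be the smallest index attaining this minimum. Update $k$ is a *hit* if $i_k=\pi_k$. We write
$$P_N=\sum_{k<N}p_k,\qquad H_N=\#\{k<N:i_k=\pi_k\},$$
$$T=\inf\{k:G(x^k)<\varepsilon\},\qquad B=\frac\Delta\varepsilon .$$
Conditional expectation given $i_0,\dots,i_{k-1}$ is denoted by $\mathbb E_k$.

### 4.2 Upper bound

**Theorem 4.2.** *For every selection rule and every admissible problem, $\mathbb E P_T\le B$. Moreover, for every $N$ and $\delta\in(0,1)$,*
$$\mathbb P\big(T>N,\ P_N\ge(1+\delta)B\big)\le e^{-\delta^2B/4}. \tag{4.1}$$

*Proof.* Lemma 3.4 gives $\sum_kG_{i_k}(x^k)\le\Delta$. Also $\mathbb E_kG_{i_k}(x^k)\ge p_kG(x^k)$, which is at least $\varepsilon p_k$ when $k<T$. Summing proves the first assertion.

Let $Y_k=G_{i_k}(x^k)/G(x^k)$, with $Y_k=1$ if $G(x^k)=0$. Then $0\le Y_k\le1$ and $\mathbb E_kY_k\ge p_k$. By convexity, $(1+\delta)^{-y}\le1-\frac{\delta}{1+\delta}y$ on $[0,1]$. Successive conditioning therefore gives
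$$\mathbb E\exp\Big(\frac{\delta}{1+\delta}P_N-\ln(1+\delta)\sum_{k<N}Y_k\Big)\le1 .$$
If $T>N$, then $\sum_{k<N}Y_k\le B$. On the event in (4.1), the exponent is thus at least $B(\delta-\ln(1+\delta))\ge\delta^2B/4$. Markov's inequality completes the proof. ∎

### 4.3 Lower bound

Theorem 4.2 credits an update with no progress if even one block has probability zero. The next theorem shows that this is correct in the worst case.

Let $\omega$ be a Legendre function of one variable such that $\omega''(\xi)$ exists and is positive at some interior point $\xi$ of its domain. Examples are $t^2/2$, $t\ln t$ and $-\ln t$. We take $h_i(x_i)=\sum_j\omega(x_{ij})$.

**Theorem 4.3.** *Let $K$ be an integer with $1\le K<\lambda LB$. There is an integer $r$, depending only on $\omega,\xi,L,\lambda,\Delta,\varepsilon,K$, with the following property. For every $m\ge2$, every selection rule and every $N$, there is an admissible problem with $g=0$ and $n_i=Kr+1$ such that:*

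1. *$f=Lh-\phi$, where $\phi$ is convex and $C^\infty$ on the whole space;*
2. *$T>N$ whenever $H_N<K$;*
3. *$K\,\mathbb P(T\le N)\le\mathbb EP_N$, and for every $\delta\in(0,1)$,*
$$\mathbb P\big(T\le N,\ P_N\le(1-\delta)K\big)\le e^{-\delta^2K/2}. \tag{4.2}$$

*For the Euclidean kernel one can take $r=1$.*

The idea is as follows. One coordinate in each block records the history through very small movements. These movements carry the iterate across concave ridges of $f$. Each crossing places a large partial gradient in the block least likely to be selected next. The objective pays for that gradient only if the block is selected.

*Proof.* **Step 1: normalization.** Replacing $\omega$ by $L\omega$ and $\lambda$ by $\lambda L$, we may assume $L=1$. After a translation and the subtraction of an affine function, we may also assume $\xi=0$ and $\omega(0)=\omega'(0)=0$. These changes preserve the method, the gap and the form of $f$ in item 1.

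The interval $J=\operatorname{int}\operatorname{dom}\omega^*$ contains $0$. Suppose $f=h-\phi$ and all partial derivatives of $\phi$ lie in $J$. Then each subproblem has a unique solution, and it is interior. An updated coordinate with value $u$, at which $\phi$ has partial derivative $z$, becomes
$$\Lambda(u,z)=(\omega^*)'\big((1-\lambda)\omega'(u)+\lambda z\big). \tag{4.3}$$
The function $\Lambda$ is strictly increasing in $z$. It satisfies $\Lambda(0,0)=0$, and $\Lambda(u,z)\ge0$ for $u,z\ge0$.

Since $(\omega^*)'=(\omega')^{-1}$, we have $\omega^*(a)\sim a^2/(2\omega''(0))$ as $a\to0$. For large $r$, choose a positive $a\in J$ with
$$r\,\omega^*(\lambda a)/\lambda=\varepsilon. \tag{4.4}$$
Then $r\omega^*(a)\to\varepsilon/\lambda$ as $r\to\infty$, with equality for every $r$ in the Euclidean case. Because $K\varepsilon/\lambda<\Delta$, we can fix $r$ with $Kr\omega^*(a)<\Delta$. Now choose $\theta>0$ such that $\pm\theta\in J$ and
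$$Kr\,\omega^*(a)+m\max\{\omega^*(\theta),\omega^*(-\theta)\}+\theta\le\Delta. \tag{4.5}$$

Block $i$ consists of one memory coordinate $t_i$ and $K$ *slots*, numbered $1,\dots,K$, of $r$ coordinates each. Write $x=(s,t)$, where $s$ collects the slots and $t\in\mathbb R^m$.

**Step 2: a tree of iterates.** To each word $v=(i_0,\dots,i_{k-1})$ of length $k\le N$, we assign a point $y_v=(s_v,t_v)$ and a set $U_v$ of used slots. At the same time we modify a smooth function $\psi$ on $\mathbb R^m$. The construction maintains three properties.

* **(a)** $s_v\ge0$, and $s_v$ vanishes outside the slots in $U_v$. These slots carry the numbers $1,\dots,|U_v|$.
* **(b)** The points $t_v$ constructed so far are distinct.
* **(c)** $\nabla^2\psi$ is positive definite and $\|\nabla\psi\|_\infty<\theta$ at every point.

Start with $y_\emptyset=0$, $U_\emptyset=\emptyset$ and $\psi(t)=\frac\theta2\sum_i\sqrt{1+t_i^2}$. When a point is created, assign it the value
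$$f_v=h(y_v)-a\langle\mathbf 1,s_v\rangle-\psi(t_v). \tag{4.6}$$

Process the words in order of length. At a word $v$, give the rule the indices in $v$ and the pairs $(y_u,f_u)$ for all prefixes $u$ of $v$, including $v$. Let $\pi(v)$ be the smallest index of least probability under the resulting law.

If $|U_v|<K$, let $Z_v$ consist of $U_v$ and slot number $|U_v|+1$ of block $\pi(v)$. Otherwise let $Z_v=U_v$. Define $z_v$ to equal $a$ on the slots in $Z_v$ and $0$ elsewhere.

If $v$ has length less than $N$, we create its children $vi$, $i=1,\dots,m$. Choose a smooth compactly supported function $\chi$ that equals $1$ near $t_v$ and vanishes near every other memory point constructed so far. Add
$$\chi(t)\langle\zeta,t-t_v\rangle$$
to $\psi$, where $\zeta\in\mathbb R^m$ is small enough to preserve (c). This changes no value (4.6), and it changes $\nabla\psi$ at no existing memory point except $t_v$.

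Obtain $y_{vi}$ from $y_v$ by applying (4.3) in block $i$, with partial derivatives taken from the vector $(z_v,\nabla\psi(t_v))$. Set $U_{vi}=Z_v$ if $i=\pi(v)$, and $U_{vi}=U_v$ otherwise. The properties of $\Lambda$ give (a).

The $i$-th coordinate of $t_{vi}$ is a strictly increasing function of $\zeta_i$ alone. By avoiding finitely many values of each $\zeta_i$, we make it differ from the $i$-th coordinate of every earlier memory point. The children then differ from all earlier points and from each other, which gives (b).

By construction, $|U_v|$ is the smaller of $K$ and the number of hits along $v$.

**Step 3: one function realizes the tree.** Let $\psi$ now denote the final function. Define
$$\phi_v(s,t)=\langle z_v,s\rangle+\psi(t_v)+\langle\nabla\psi(t_v),t-t_v\rangle,\qquad \bar\phi=\max_v\phi_v .$$
Take two words $v\ne w$. Property (a) gives
$$\langle z_v,s_w\rangle\le a\langle\mathbf1,s_w\rangle=\langle z_w,s_w\rangle .$$
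Properties (b) and (c) give
$$\psi(t_v)+\langle\nabla\psi(t_v),t_w-t_v\rangle<\psi(t_w).$$
Thus $\phi_v(y_w)<\phi_w(y_w)$. There are finitely many words, so $\bar\phi=\phi_w$ in a neighborhood of $y_w$.

Let $\phi$ be the convolution of $\bar\phi$ with an even smooth probability density of sufficiently small support. Then $\phi$ is convex and smooth, equals $\phi_w$ near each $y_w$, and satisfies $\phi\le\bar\phi+\theta$. Its partial derivatives lie in $[0,a]\cup[-\theta,\theta]\subset J$.

Put $f=h-\phi$ and $x^0=0$. The pbL condition holds, and
$$f(y_v)=f_v,\qquad\nabla\phi(y_v)=(z_v,\nabla\psi(t_v)).$$
By induction, after selecting the word $v$, Algorithm 1 is at $y_v$. The rule has then seen exactly the history used in Step 2, so $\pi_k=\pi(v)$.

**Step 4: the objective gap.** Each $Z_v$ contains at most $K$ slots. The Fenchel inequality gives
$$\sum_j\omega(s_j)-\langle z_v,s\rangle\ge-Kr\,\omega^*(a).$$
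Every tangent plane of $\psi$ lies below $\psi$, and $\psi(t)\le\psi(0)+\theta\|t\|_1$. Hence
$$f(s,t)\ge-Kr\,\omega^*(a)-m\max\{\omega^*(\theta),\omega^*(-\theta)\}-\psi(0)-\theta .$$
Since $f(0)=-\psi(0)$, inequality (4.5) gives $f(0)-\inf f\le\Delta$. The problem is admissible, and item 1 holds.

**Step 5: the stationarity gap.** The gap $G$ is a sum of nonnegative contributions from the scalar coordinates. If $v$ has fewer than $K$ hits, then $Z_v\setminus U_v$ consists of one slot. Each of its $r$ coordinates equals $0$ at $y_v$, and $f$ has partial derivative $-a$ there. Each therefore contributes
$$\sup_u\{au-\omega(u)/\lambda\}=\omega^*(\lambda a)/\lambda .$$
By (4.4), $G(y_v)\ge\varepsilon$. This proves item 2.

Finally, update $k$ is a hit with conditional probability $p_k$. Thus $\mathbb EP_N=\mathbb EH_N\ge K\,\mathbb P(T\le N)$. Successive conditioning also gives
$$\mathbb E\exp\Big(-H_N\ln(1-\delta)-\frac\delta{1-\delta}P_N\Big)\le1 .$$
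On the event in (4.2), the exponent is at least $K(-\ln(1-\delta)-\delta)\ge\delta^2K/2$. Markov's inequality proves item 3. ∎

**Remark 4.4.** For the Euclidean kernel, the function just constructed has a globally Lipschitz gradient, because $\phi$ is a mollified Lipschitz function. Merely assuming that a global Lipschitz constant exists, as in Section 5 of [19], therefore does not remove the lower bound. Any better bound must depend on further data, such as the value of that constant.

### 4.4 Application

We first identify the oblivious rules that have a complexity bound. Keep $m,L,\lambda$ fixed, and let $W_N$ be the supremum of $\mathbb P(T>N)$ over admissible problems.

**Corollary 4.5.** *For an oblivious rule, $\lim_{N\to\infty}W_N=0$ for all $\Delta,\varepsilon>0$ if and only if $\sum_kp_k=\infty$ almost surely.*

*Proof.* The law of $P_N$ does not depend on the problem. By Theorem 4.2 and Markov's inequality,
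$$W_N\le\mathbb P(P_N\le C)+B/C\qquad\text{for every }C>0 .$$
If the series diverges almost surely, let $N\to\infty$ and then $C\to\infty$.

Otherwise, $\beta=\mathbb P(\sum_kp_k\le C)>0$ for some $C$. Choose $K\ge2C$ with $e^{-K/8}\le\beta/2$, and take $B>K/(\lambda L)$. Then (4.2) with $\delta=1/2$ gives $W_N\ge\beta/2$ for every $N$. ∎

In the next two corollaries, $K$ is any integer with $2\le K<\lambda LB$, and suprema are over admissible problems.

**Corollary 4.6.**

1. *Suppose that $p_k=0$ almost surely for all $k\ge1$, on every problem. Then for every $N$ there is an admissible problem with $T>N$ almost surely. This covers deterministic rules, shuffle-once, rules that never repeat a block immediately, and Markov chains with a zero in every row of the transition matrix.*
2. *For independent uniform sampling,*
$$mK\le\sup\mathbb ET\le mB .$$
3. *For random reshuffling, which draws an independent uniform permutation in each sweep,*
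$$m^2K-m+1\le\sup\mathbb ET\le m^2B .$$

*Proof.* In item 1 there is almost surely at most one hit, so Theorem 4.3(2) applies.

For the other items, let $S=\inf\{k:H_k\ge K\}$. Its law does not depend on the problem. Theorem 4.3 supplies a problem with $T\ge\min\{S,N+1\}$. Letting $N\to\infty$ gives $\sup\mathbb ET\ge\mathbb ES$.

Under uniform sampling, hits are independent and have probability $1/m$. Thus $\mathbb ES=mK$ and $P_T=T/m$.

Under reshuffling, $p_k=1/m$ at the start of a sweep and $p_k=0$ elsewhere. The $K$-th hit occurs at the start of a sweep whose number has mean $mK$. Thus $\mathbb ES=m(mK-1)+1$ and $P_T\ge T/m^2$.

Both upper bounds now follow from $\mathbb EP_T\le B$. ∎

**Corollary 4.7.** *Suppose that a rule achieves $\mathbb P(T\le N)\ge1-\beta$ on every admissible problem. Then $N\ge(1-\beta)mK$. On some admissible problem, the Shannon entropy of $(i_0,\dots,i_{N-1})$ is at least $(1-\beta)Km\log_2m$ bits.*

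*Proof.* On the problem of Theorem 4.3, $\mathbb EP_N\ge(1-\beta)K$. The first assertion follows from $p_k\le1/m$.

The law $q^k$ is a mixture in which the uniform law has weight $mp_k$. By concavity, its entropy is at least $mp_k\log_2m$. The chain rule for entropy gives the second assertion. ∎

By (4.1), uniform sampling succeeds with probability at least $1-e^{-\delta^2B/4}$ within $\lceil(1+\delta)mB\rceil$ updates, each of entropy $\log_2m$. At $\lambda=1/L$, it therefore attains both lower bounds, including their leading constants, as $B\to\infty$ and then $\beta\to0$.

## 5 Slow Convergence under an Error Bound

The problems in Section 4 are built for one starting point and a finite horizon. We now remove both restrictions for the cyclic method, and impose a global error bound as well. In this section $g=0$, the kernel is Euclidean, and there are two scalar blocks, updated in the order $1,2,1,2,\dots$

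**Theorem 5.1.** *Let $0<\lambda\le1/5$ and $\beta\in(0,1)$. Let $b_k>0$ tend to zero, and let $\nu$ be a probability law with a density on $\mathbb R^2$. There are $f\in C^1(\mathbb R^2)$ with $f(0)=0$ and an open set $\Omega$ with $\nu(\Omega)\ge1-\beta$ such that:*

1. *$\frac52\|x\|^2-f(x)$ is convex, so the pbL condition holds with $L=5$;*
2. *$\langle\nabla f(x),x\rangle\ge\|x\|^2/80$ for all $x$;*
3. *for every $x^0\in\Omega$, the cyclic method with step size $\lambda$ satisfies $f(x^k)/b_k\to\infty$.*

*If $b_k=(k+1)^{-\alpha}$ with $\alpha>0$, then $f$ can be chosen semialgebraic.*

*Proof.* **Step 1: construction.** Choose a strictly decreasing sequence $c_k\in(0,1)$ with $c_k\to0$ and $c_k^2/b_k\to\infty$. Choose an odd $C^1$ function $\eta$ whose derivative is nondecreasing on $[0,\infty)$, vanishes only at $0$, and equals $1/8$ on $[1,\infty)$. We also require
$$\eta(c_k)\le c_k-c_{k+1}. \tag{5.1}$$
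To obtain such a function, interpolate $\eta'$ linearly between $\eta'(1)=1/8$ and the values
$$\eta'(c_k)=\min\Big\{\tfrac18,\ \min_{j\le k}(c_j-c_{j+1})\Big\}.$$
Note that $(t-1)/8\le\eta(t)\le t/8$ for $t\ge0$.

For $b_k=(k+1)^{-\alpha}$, take instead an integer $q>2/\alpha$, and set $c_k=(k+2)^{-1/q}$ and $\eta'(t)=\min\{|t|,1\}^q/8$. Then (5.1) holds because
$$\frac{(k+2)^{-1-1/q}}{8(q+1)}\le\frac{(k+3)^{-1-1/q}}q\le c_k-c_{k+1}.$$
With this choice, all the functions below are semialgebraic.

Write $\bar x=(x_1+x_2)/2$ and $d=x_1-x_2$. Define
$$V(t)=\int_0^t\eta(u)\,du,\qquad A(t)=\int_0^t\max\{0,\min\{u,4-u\}\}\,du,$$
$$w(x)=\frac\lambda{16}\,\eta(\max\{\bar x,0\}),\qquad M(x)=\min_{|\sigma|\le1}\Big\{\bar x-\frac{\sigma d}2-(1-\sigma^2)w(x)\Big\}.$$
Our function, before a final rescaling, is
$$f(x)=\frac12d^2+V(x_1)+V(x_2)+A(M(x))+A(M(-x)). \tag{5.2}$$
It is even, and symmetric in $x_1$ and $x_2$.

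**Step 2: smoothness.** The function $w$ is convex and $C^1$, with $\|\nabla w\|\le1/640$. Hence $M$ is concave and $1.01$-Lipschitz. It satisfies
$$\min\{x_1,x_2\}-w\le M\le\min\{x_1,x_2\},$$
with equality on the right when $|d|\ge4w$.

For $\bar x>0$, the unique minimizer $\sigma$ is the projection of $d/(4w)$ onto $[-1,1]$. Thus $M$ is $C^1$ there, with
$$\nabla M=\Big(\frac{1-\sigma}2,\frac{1+\sigma}2\Big)-(1-\sigma^2)\nabla w. \tag{5.3}$$
The function $A\circ M$ vanishes where $\min\{x_1,x_2\}<0$. These two open regions cover $\mathbb R^2\setminus\{0\}$. Near the origin, $A\circ M=O(\|x\|^2)$ and its gradient is $O(\|x\|)$. Therefore $f\in C^1$.

The function $A$ is nondecreasing and has a $1$-Lipschitz derivative. For a supergradient $\zeta$ of $M$ at $x$, it follows that
$$A(M(y))\le A(M(x))+A'(M(x))\langle\zeta,y-x\rangle+\frac{1.01^2}2\|y-x\|^2 .$$
Summing over the terms of (5.2), we obtain a quadratic upper bound for $f$ at every point, with constant $2+\frac18+2(1.01)^2<5$. This proves item 1.

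**Step 3: the error bound.** By evenness, assume $\bar x\ge0$ and $x\ne0$. The last term of (5.2) vanishes near $x$, so
$$\langle\nabla f(x),x\rangle=d^2+x_1\eta(x_1)+x_2\eta(x_2)+A'(M)\langle\nabla M,x\rangle, \tag{5.4}$$
where the final term is read as zero if $M\le0$.

Suppose $M>0$. If $|\sigma|=1$, then (5.3) gives $\langle\nabla M,x\rangle=M$. If $|\sigma|<1$, then $|d|<4w$, and both $w$ and $\langle\nabla w,x\rangle$ are at most $\bar x/640$. In that case $\langle\nabla M,x\rangle\ge\bar x/2\ge M/2$. Thus every term of (5.4) is nonnegative.

If $|d|\ge\bar x$, then $\|x\|^2=2\bar x^2+d^2/2\le\frac52d^2$, and item 2 follows. Otherwise $\|x\|^2\le\frac52\bar x^2$ and $\bar x/4\le M\le\bar x$. There are two cases.

* If $\bar x\le2$, the last term of (5.4) is at least $M^2/2\ge\bar x^2/32$.
* If $\bar x>2$, the larger coordinate contributes at least $\bar x\eta(\bar x)\ge\bar x^2/16$.

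Both bounds imply item 2.

**Step 4: an invariant region.** Put $(u_0,u_1)=x^0$ and
$$u_{k+2}=u_k-\lambda\,\partial_1f(u_k,u_{k+1}).$$
By symmetry, the coordinates of $x^k$ are $u_k$ and $u_{k+1}$, in some order. Set $\rho_*=1/(2-\lambda)\in(\frac12,\frac59]$, and define the open set
$$\mathcal S=\Big\{(u,u'):u>0,\ \Big|\frac{u-u'}{\lambda\eta(u)}-\rho_*\Big|<\frac14\Big\}.$$

Suppose $(u_k,u_{k+1})\in\mathcal S$, and write $\rho_k=(u_k-u_{k+1})/(\lambda\eta(u_k))$. Then $\frac14<\rho_k<1$. It follows that $0<u_{k+1}<u_k$ and $u_k-u_{k+1}>4w(u_k,u_{k+1})$.

Near $(u_k,u_{k+1})$, the function $M$ therefore equals its second argument. The term $A\circ M$, which supplies the error bound near the origin, has no effect on the update. We obtain
$$u_{k+2}=u_k-\lambda(u_k-u_{k+1})-\lambda\eta(u_k),$$
and hence
$$\rho_{k+1}=\big(1-(1-\lambda)\rho_k\big)\frac{\eta(u_k)}{\eta(u_{k+1})}.$$
The first factor lies in $(0,1)$, at distance $(1-\lambda)|\rho_k-\rho_*|$ from $\rho_*$. Since $\eta'\le1/8$, the second lies between $1$ and $(1-\lambda/8)^{-1}\le1+\lambda/7$. Consequently,
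$$|\rho_{k+1}-\rho_*|\le\frac{1-\lambda}4+\frac\lambda7<\frac14 .$$
Thus $\mathcal S$ is invariant, and $u_{k+1}\ge u_k-\eta(u_k)$ within it.

Suppose the sequence enters $\mathcal S$ at time $k_0$. Choose $\gamma\in(0,1]$ with $u_{k_0}\ge\gamma c_{k_0}$. The map $t\mapsto t-\eta(t)$ is increasing, and $\eta(\gamma t)\le\gamma\eta(t)$ for $t\ge0$ by convexity. Induction with (5.1) gives $u_k\ge\gamma c_k$ for all $k\ge k_0$.

Integrating item 2 along rays gives $f(x)\ge\|x\|^2/160$. Therefore $f(x^k)/b_k\to\infty$. By evenness, the same holds if the sequence enters $-\mathcal S$.

**Step 5: most starting points enter the region.** Let $\Omega_0$ be the open set of starting points for which $(u_k,u_{k+1})\in\mathcal S\cup(-\mathcal S)$ at some time $k$. Uniformly on $\mathbb R^2$,
$$\partial_1f(x)=\tfrac98x_1-x_2+O(1).$$
Take $x^0=Rv$ and let $R\to\infty$. For each fixed $k$, we have $u_k/R\to\bar u_k$, where $(\bar u_0,\bar u_1)=v$ and
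$$\bar u_{k+2}=\big(1-\tfrac98\lambda\big)\bar u_k+\lambda\bar u_{k+1}.$$
The characteristic roots satisfy
$$z_-<0<z_+,\qquad z_++z_-=\lambda,\qquad(1-z_+)(1-z_-)=\lambda/8 .$$
In particular, $|z_-|<z_+$ and $0<1-z_+<\lambda/8$. For every $v$ outside one line, it follows that
$$\frac{8(\bar u_k-\bar u_{k+1})}{\lambda\bar u_k}\longrightarrow\frac{8(1-z_+)}\lambda=\frac1{1-\lambda+z_+}.$$
This limit lies between $\rho_*$ and $(2-9\lambda/8)^{-1}<0.57$. Fix $k$ at which the ratio is at distance less than $1/4$ from $\rho_*$. Since $\eta(u_k)/R\to\bar u_k/8$, we have $Rv\in\Omega_0$ for all large $R$.

Dominated convergence now gives $\nu(R^{-1}\Omega_0)\to1$. Choose $R$ with $\nu(R^{-1}\Omega_0)\ge1-\beta$, set $\Omega=R^{-1}\Omega_0$, and replace $f(x)$ by $R^{-2}f(Rx)$. This preserves items 1 and 2 and divides the iterates by $R$. Item 3 follows. ∎

**Remark 5.2.** Items 1 and 2 make the origin the only stationary point and the global minimizer. They give the error bound $\|x\|\le80\|\nabla f(x)\|$ and the inequality $\|\nabla f(x)\|^2\ge f(x)/16000$. By Lemma 3.4, uniform sampling satisfies
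$$\mathbb Ef(x^k)\le(1-\lambda/64000)^kf(x^0)$$
from every starting point. For the cyclic method, in contrast, even a semialgebraic objective with KL exponent $1/2$ guarantees no fixed polynomial rate.

## 6 Conclusion and Future Work

For nonconvex problems under the pbL condition, with a constant step size and a rule that does not inspect the current gradient, worst-case progress is governed by $\sum_kp_k$, up to the factor $\lambda L$. The stationarity statement of [19] therefore has no uniform quantitative version for the cyclic order. A global error bound does not supply one either.

Two questions remain. The first is how the exact complexity depends on the rule when $\lambda L$ is small, where our two bounds separate. The second is how the bounds change when the curvature is also bounded below by a large constant, which would limit the sharpness of the ridges used here.
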